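# Which Gaps Matter? Instance-Dependent Regret for Stochastic Scheduling with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler repeatedly schedules $n$ jobs whose sizes come from an unknown, possibly correlated distribution on $[0,1]^n$. It observes only the total completion time. We ask how its regret depends on the mean job sizes.

On one machine the regret is a sum of $\binom n2$ pairwise terms, but we show that only the $n-1$ gaps between consecutive means matter. Given the horizon $T$, our algorithm uses $O(T+n^3\log n)$ total work and matches the regret bound of $n-1$ two-armed bandits with these gaps and noise level $n^2$. For every $n$, every $T$ and every gap vector with sum at most $1/16$, this is optimal up to a universal constant over the instances whose gaps are at least the given ones.

On $m<n$ machines, when no tie affects the optimal positions, we give a closed-form bound on the coefficient of $\log T$. It is tight up to a universal constant for all such mean vectors in $[0.49,0.51]^n$. Deliberately overloading one machine can reduce this coefficient by a factor of order $\sqrt m$, and in this range by no more. Our lower bounds use correlated job sizes.

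**Keywords:** stochastic scheduling, bandit feedback, instance-dependent regret

## 1 Introduction

Benadè, Das and Lavastida [4] introduced the following problem. There are $n\ge2$ jobs, $m<n$ identical machines and a known horizon $T$. In period $t$ the scheduler assigns the jobs to machines and orders them. A size vector $P^t\in[0,1]^n$ is then drawn independently from an unknown distribution with mean $\mu$, and only the total completion time is revealed.

Define the *weight* $w_j$ of job $j$ as one plus the number of jobs after it on its machine. The observed cost is $\langle w^t,P^t\rangle$. Writing $\mathrm{ex}(w)=\langle w,\mu\rangle-\min_{w'}\langle w',\mu\rangle$ for the *excess* of a schedule, we have
$$\mathrm{Regret}=\mathbb E\sum_{t=1}^T \mathrm{ex}(w^t).$$

The single machine analysis of [4] treats each pair of jobs as a two-armed bandit. Its Lemmas 2.1 and 2.4 bound the regret by $O(n^6\log T)$ times the sum of $1/|\mu_j-\mu_{j'}|$ over all pairs with distinct means. These bandits are not independent, however. Differences of means add up along the order, and moving a job further produces a stronger signal. This suggests the following question.

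> *Which differences between job means does a scheduler really have to pay to learn, and at what price? Can it pay less by using a badly unbalanced schedule?*

### 1.1 Our Contributions

Throughout, $\sigma=n^2/m$. The constants $c,C$ are universal and may change from line to line. The same holds for constants in $O(\cdot)$ unless we say otherwise.

**Single Machine:** Let $\Delta_1,\dots,\Delta_{n-1}\ge0$ be the gaps between consecutive sorted means. Put $\gamma=\sigma/\sqrt T$ and
$$\phi(x)=\begin{cases}\sigma\sqrt T,&x\le\gamma,\\[2pt] \dfrac{\sigma^2}{x}\Big(1+\ln\dfrac x\gamma\Big),&x\ge\gamma,\end{cases}\qquad R(\Delta,T)=\min\Big\{n^2T,\ \sum_{i=1}^{n-1}\phi(\Delta_i)\Big\}.$$
Here $\phi(x)$ is the familiar regret bound for a two-armed bandit with noise level $\sigma$ and gap at least $x$.

**Theorem 1.1.** *For $m=1$ there is an algorithm, given only $n$ and $T$, with regret $O(R(\Delta,T))$ on every instance. It uses $O(T+n^3\log n)$ total work.*

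Work counts arithmetic operations, with the schedule stored in an array and updated in place. The regret bound allows ties and has no additive term.

**Parallel Setting:** Let $r=\lceil n/m\rceil$. Sort the jobs by decreasing mean and cut them into *layers* $1,\dots,r$ of $m$ jobs each, the last possibly smaller. An optimal schedule $w^*$ gives weight $i$ to layer $i$. A schedule is *balanced* if its weight vector is a permutation of $w^*$.

For $1\le i<r$, let the *threshold* $\tau_i$ be the midpoint between the smallest mean in layer $i$ and the largest mean in layer $i+1$. Let $\delta_j=\min_i|\mu_j-\tau_i|$. When all $\delta_j>0$, define
$$\Gamma_{\rm bal}=\sum_j\frac1{\delta_j},\qquad \Gamma=\min_{S\subseteq[n]}\Big\{\sum_{j\notin S}\frac1{\delta_j}+\max_{j\in S}\frac1{\delta_j^2}+\frac1{\sqrt\sigma}\sum_{j\in S}\frac1{\delta_j^2}\Big\},$$
where an empty maximum is $0$. The set $S$ will consist of the jobs that are learned by piling them onto one machine. An algorithm is *consistent* if its regret is $o(T^\alpha)$ for every $\alpha>0$ on every instance.

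**Theorem 1.2.** *There is a consistent algorithm with $\limsup_{T\to\infty}\mathrm{Regret}/\ln T\le C\sigma^2\Gamma$ on every instance with all $\delta_j>0$. There is also one that uses only balanced schedules and satisfies this bound with $\Gamma_{\rm bal}$ in place of $\Gamma$.*

We claim no work bound for Theorem 1.2.

**Lower Bounds:** Both formulas are tight, in the following senses.

**Theorem 1.3.** *Let $m=1$, let $T\ge1$, and let $\Delta_1,\dots,\Delta_{n-1}\ge0$ have sum at most $1/16$. Every algorithm has regret at least $cR(\Delta,T)$ on some instance whose $i$-th gap is at least $\Delta_i$ for each $i$. If all $\Delta_i\ge\gamma$, the gaps can be taken equal to $\Delta_i$.*

Since $\phi$ is nonincreasing, the algorithm of Theorem 1.1 is optimal on all these classes simultaneously. The case $\Delta=0$ gives the worst-case rate $\min\{n^2T,n^3\sqrt T\}$.

**Theorem 1.4.** *For every $\mu\in[0.49,0.51]^n$ with all $\delta_j>0$, there is an instance with mean $\mu$ on which every consistent algorithm has $\liminf_{T\to\infty}\mathrm{Regret}/\ln T\ge c\sigma^2\Gamma$. For consistent algorithms that use only balanced schedules, the same holds with $\Gamma_{\rm bal}$.*

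**Corollary 1.5.** *On the instances of Theorem 1.4, restricting to balanced schedules raises the optimal coefficient of $\ln T$ by a factor $O(\sqrt m)$. Whenever $m$ divides $n$, the factor is $\Omega(\sqrt m)$ for some $\mu$.*

### 1.2 Related Work

The algorithm of [4] has regret $O(n^5\sqrt{T\log T})$ on one machine and uses $O(T+n^4)$ work. That paper also proves an $\Omega(n\sqrt T)$ lower bound. A later paper by the same authors [5] obtains regret $O(n^{12}\epsilon^{-4}\log^3T)$ against $(1+\epsilon)$ times the optimum. The single machine problem is a linear bandit on the permutahedron, where adversarial algorithms give $O(n^3\sqrt{T\log n})$ regret at our cost scale [1, 6]. None of these worst-case bounds distinguishes easy instances from hard ones.

The closest instance-dependent results concern general linear bandits. Following Graves and Lai [10], Lattimore and Szepesvári [11] express the optimal coefficient of $\log T$ under Gaussian noise as an optimization problem with one variable per arm. Theorems 1.2 and 1.4 give a closed form for its scheduling analogue, and Theorems 1.1 and 1.3 hold at every horizon.

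Wagenmaker, Katz-Samuels and Jamieson [16] obtain finite-time bounds through experimental design. In our notation their $\log T$ term is $n\sigma^2\log T/\min_i\Delta_i$, which can exceed ours by a factor of order $n$. Their efficient implementation requires semi-bandit feedback. Comparisons between neighboring items also drive UniRank [9], which observes feedback on individual items.

We borrow several tools:

- Hadamard designs for aggregate feedback come from Rejwan and Mansour [14].
- The decreasing confidence level comes from Auer and Ortner [3].
- The contraction of estimation errors across phases resembles the analysis of Simchi-Levi and Xu [15].
- Section 3 follows the three-stage outline of [11].
- Noise shared by all coordinates appears in the lower bounds of Cohen, Hazan and Koren [7].
- Lemma 4.2 is the usual covering argument, in the form suited to the minimal operator of Cruz-Uribe and Neugebauer [8].

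## 2 Single Machine Setting

Let $\pi(j)$ be the position of job $j$. As in [4, 13],
$$\mathrm{ex}(\pi)=\sum_{\pi(j)<\pi(j')}(\mu_j-\mu_{j'})_+.\tag{1}$$
Swapping jobs $j,j'$ in positions $a<b$ changes the expected cost by $(b-a)(\mu_{j'}-\mu_j)$, and the effects of disjoint swaps add. Long swaps are therefore more informative but also more expensive. Our algorithm uses them where the estimated means are crowded together.

We use three properties of $\phi$: it is nonincreasing, $x\phi(x)$ is nondecreasing, and
$$\phi(\kappa x)\le\frac{1+\ln\kappa}{\kappa}\,\phi(x)\qquad(x\ge\gamma,\ \kappa\ge1).\tag{2}$$
Every algorithm has regret at most $n^2T$. If $T\le n^2$, then $\sum_i\phi(\Delta_i)\ge n^2T/2$ and any fixed schedule suffices. So assume $T>n^2$, that is, $\gamma<n$.

### 2.1 Choosing the Swaps

Consider $k\ge2$ consecutive positions with estimates $v_1\le\dots\le v_k$ satisfying $v_{a+1}-v_a\le\epsilon$. For an integer $t\ge0$, call $[a,b]$ *$t$-flat* if
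$$b-a\ge2^t\quad\text{and}\quad v_b-v_a\le\epsilon4^{-t}(b-a).$$
A *$t$-cluster* is the set of positions in a connected component of the union of the $t$-flat real intervals. The whole range is a $0$-cluster, and every $(t+1)$-cluster lies inside a $t$-cluster.

A minimal cover of a component by flat intervals covers each point at most twice. Hence every $t$-cluster $I$ satisfies
$$|I|>2^t,\qquad \max_I v-\min_I v\le2\epsilon4^{-t}|I|.\tag{3}$$

The *level* $t(I)$ of a cluster is the largest $t$ for which it is a $t$-cluster. Its *parts* are the $(t(I)+1)$-clusters inside it, together with its remaining positions as singletons. Every cluster has $\deg I\ge2$ parts. The clusters thus form a tree with $k$ leaves, and $\sum_I\deg I\le2k$.

For $a\in I$, let $p_I(a)$ be the reciprocal of the size of the part containing $a$. Then $\sum_{a\in I}p_I(a)=\deg I$. For $a\ne b$ define the *swap frequency*
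$$q_{ab}=\sum_{I\ni a,b}\frac{4^{t(I)}}{|I|^3}\big(p_I(a)+p_I(b)\big).$$
Let $D_{ab}=2^{t(I)}$, where $I$ is the smallest cluster containing $a$ and $b$. For fixed $a$, this is nonincreasing in $b>a$. Since $[a,b]$ is not $(t(I)+1)$-flat,
$$b-a<2D_{ab}\quad\text{or}\quad v_b-v_a>\frac{\epsilon(b-a)}{4D_{ab}^2}.\tag{4}$$

**Lemma 2.1.** *The frequencies satisfy:*

1. *$\sum_bq_{ab}\le3$ for every $a$.*
2. *$\sum_{a<b}q_{ab}(b-a)(v_b-v_a)\le4k\epsilon$.*
3. *For $z\in\mathbb R^k$ let $\mathcal E(z)=\sum_{a<b}q_{ab}(b-a)^2(z_b-z_a)^2$. Then $(z_b-z_a)^2\le C\mathcal E(z)/D_{ab}^2$ for all $a<b$.*

*Proof.* (1) A cluster $I\ni a$ contributes at most $2\cdot4^{t(I)}/|I|^2$. These clusters have distinct levels. If the largest level is $t_0$, they all have size greater than $2^{t_0}$. The total is therefore at most $8/3$.

(2) By (3), cluster $I$ contributes at most
$$\frac{4^{t(I)}}{|I|^3}\cdot|I|\deg I\cdot|I|\cdot2\epsilon4^{-t(I)}|I|=2\epsilon\deg I.$$

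(3) Put $e_{ax}=(a-x)^2(z_a-z_x)^2$, and fix a cluster $I$ and $a,b\in I$. At most $|I|/2$ positions $x$ satisfy $0<|x-a|<|I|/8$ or $0<|x-b|<|I|/8$. Every other $x\in I$ satisfies $(z_a-z_b)^2\le128(e_{ax}+e_{bx})/|I|^2$. Averaging over these $x$ gives
$$(z_a-z_b)^2\le\frac{256}{|I|^3}\sum_{x\in I}(e_{ax}+e_{bx}).$$
Now average over $a$ in a part $J$ and over $b\in I$. Write $\bar z$ for averages. By Jensen's inequality and $p_I\ge1/|I|$,
$$(\bar z_J-\bar z_I)^2\le\frac{512}{|I|^3}\sum_{a,x\in I}p_I(a)e_{ax}\le512\cdot4^{-t(I)}\mathcal E(z).$$
Sum the square roots along the tree paths from two given positions to their smallest common cluster. Levels are distinct along each path, so both sums are geometric. ∎

### 2.2 The Algorithm

Let $H$ be a Hadamard matrix whose first column is all ones and whose order $h\in[n,2n)$ is a power of two.

A *batch* tests a set of disjoint pairs of positions in a reference schedule. Each pair $e$ receives its own nonconstant column of $H$. The batch has $h$ periods, and pair $e$ is swapped in period $i$ exactly when $H_{ie}=-1$. From the observed costs $Y_i$ we form
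$$Z_e=-\frac2h\sum_iH_{ie}Y_i.$$
By orthogonality, $\mathbb EZ_e$ is the change in expected cost caused by swap $e$.

Each $Y_i$ lies in $[0,\sigma]$. By orthogonality and Hoeffding's lemma, for any fixed coefficients $f_e$, over one or several batches,
$$\sum_ef_e(Z_e-\mathbb EZ_e)\ \text{ is subgaussian with variance proxy }\ \frac{\sigma^2}{h}\sum_ef_e^2.\tag{5}$$

Below, $K\ge4$ is a sufficiently large universal constant.

> **Algorithm 1.** Start with estimates $v=0$ and one group containing all jobs. For phases $\ell=0,1,\dots$, until time $T$:
>
> 1. Set $\epsilon_\ell=n2^{-\ell}$, $L_\ell=1+\ln(\epsilon_\ell/\gamma)$ and $N_\ell=KL_\ell\sigma^2/\epsilon_\ell^2$.
> 2. Sort each group by $v$. Split it permanently wherever consecutive estimates differ by more than $\epsilon_\ell$. The resulting order is the reference schedule.
> 3. In each group with at least two jobs, compute $q$ using $\epsilon=\epsilon_\ell$. Test each pair $a<b$ in $M_{ab}=\lfloor N_\ell q_{ab}/h\rfloor+1$ batches. Different groups share batches.
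> 4. In each such group, replace $v$ by a minimizer $z$ of $\sum(Z_{ab}-(b-a)(z_b-z_a))^2$, summed over the tests of this phase.

The last phase with $\epsilon_\ell\ge\gamma$ has $N_\ell\ge T$. By the next lemma, no later phase is reached. In all phases up to that one, $N_\ell\ge Kn^2$.

**Lemma 2.2.** *Phase $\ell$ can be run in between $10N_\ell$ and $20N_\ell$ periods, with $O(n^3)$ work plus $O(1)$ work per period.*

*Proof.* Let $U=\lceil N_\ell/(nh)\rceil$, so that $N_\ell\le nhU\le2N_\ell$. Divide the tests of each pair into $\lceil M_{ab}/U\rceil$ bundles of at most $U$ tests. By Lemma 2.1(1), each job belongs to at most $5n$ bundles. Greedy edge coloring splits the bundles into $10n$ matchings, some possibly empty, in $O(n^3)$ time. Run each matching for $U$ batches, dropping a pair once its bundle is exhausted. This takes $10nUh$ periods.

The phase is planned in advance, so its periods may be reordered. For each matching and each row of $H$, play the corresponding $U$ periods consecutively. The schedule is then written $O(n^2)$ times, and otherwise changes only when a pair is dropped. Running totals of the costs give the sum of the $Z$-values of each pair, which is all that step 4 needs. The least-squares problems take $O(n^3)$ time, and the frequencies take $O(n^2\log n)$. ∎

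There are $O(\log T)$ phases, so the total work is $O(T+n^3\log T)=O(T+n^3\log n)$.

### 2.3 Regret Analysis

For the analysis, let every phase with $\epsilon_\ell\ge\gamma$ run to completion.

Condition on the history before phase $\ell$, and fix a group of size $k$ formed in step 2. Let $v$ be its estimates before step 4. Let $\xi_{ab}$ be the error, after step 4, in the estimated difference between the jobs in positions $a$ and $b$.

**Lemma 2.3.** *There is a universal $C_0$ such that, if $K\ge C_0$ and $s^2=C_0\epsilon_\ell^2/(KL_\ell)$, then for every $y\ge0$,*
$$\sum_{a<b}\mathbb E\Big(|\xi_{ab}|-\frac{v_b-v_a}{16}-y\Big)_+\le Cks\,e^{-y^2/(2s^2)}.$$

*Proof.* The normal matrix $\Lambda$ of step 4 is the Laplacian with edge weights $M_{ab}(b-a)^2$. Thus $z^\top\Lambda z\ge(N_\ell/h)\mathcal E(z)$. The error $\xi_{ab}$ has the form (5), with
$$\sum_ef_e^2=\max_{z\text{ nonconstant}}\frac{(z_b-z_a)^2}{z^\top\Lambda z}\le\frac{Ch}{N_\ell D_{ab}^2}$$
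by Lemma 2.1(3). So $\xi_{ab}$ has variance proxy $s^2/D_{ab}^2$ for a suitable $C_0$.

A centered variable $\xi$ with proxy $\varsigma^2$ satisfies $\mathbb E(|\xi|-u)_+\le3\varsigma e^{-u^2/(2\varsigma^2)}$ for $u\ge0$. Write $D=D_{ab}\ge1$ and $d=b-a$. Using $s\le\epsilon_\ell$ and then (4), the term for $a,b$ is at most
$$\frac{3s}{D}\,e^{-y^2/(2s^2)}\exp\Big(-\frac{(v_b-v_a)^2D^2}{512\,\epsilon_\ell^2}\Big)\le Cs\,e^{-y^2/(2s^2)}\min\Big\{\frac1D,\frac D{d^2}\Big\}.$$
Fix $a$, and let $d^*\ge1$ be the largest $d$ with $D_{a,a+d}\ge d$. By monotonicity, $D\ge d^*$ for $d\le d^*$, and $D\le d^*$ for $d>d^*$. The minima therefore sum over $d$ to at most $1+d^*\sum_{d>d^*}d^{-2}\le2$. ∎

**Proof of Theorem 1.1.** For two jobs in the same group at the start of phase $\ell$, write $\mu_{jj'}=\mu_j-\mu_{j'}$ and $v_{jj'}=v_j-v_{j'}$. Define
$$F_{jj'}=\big(|v_{jj'}-\mu_{jj'}|-\tfrac12|\mu_{jj'}|\big)_+ .$$
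Writing $F=F_{jj'}$ and $\epsilon=\epsilon_\ell$, the definition gives:

- (a) $(\mu_{jj'})_+\le2(v_{jj'})_++2F$.
- (b) $|v_{jj'}|\le\frac32|\mu_{jj'}|+F$.
- (c) If $v_{jj'}<-\epsilon$, then $(\mu_{jj'})_+\le2(F-\epsilon)_+$.
- (d) If $|v_{jj'}|\le\epsilon$ and $|\mu_{jj'}|>4\epsilon$, then $F\ge\epsilon$.

Our potential is the following sum over all such unordered pairs:
$$\Psi_\ell=\sum\Big[F_{jj'}+\frac{\epsilon_\ell^2}{\gamma^2}(F_{jj'}-\epsilon_\ell)_+\Big].$$

Let $n_\ell$ count the jobs in non-singleton groups after step 2, and let $\nu_\ell=2\,|\{i:\Delta_i\le4\epsilon_\ell\}|$. At most $\nu_\ell$ jobs have another mean within $4\epsilon_\ell$ of their own. Any other job counted by $n_\ell$ belongs to a pair as in (d). Hence
$$n_\ell\le\nu_\ell+2\Psi_\ell/\epsilon_\ell.\tag{6}$$

*The potential contracts.* Let $F'$ be the value of $F$ after step 4, and let $\xi$ be the new error of the pair. By (b), $\frac12|\mu_{jj'}|\ge(|v_{jj'}|-F)/16$. Therefore
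$$F'\le\Big(|\xi|-\frac{|v_{jj'}|}{16}\Big)_++\frac F{16},$$
$$\Big(F'-\frac\epsilon2\Big)_+\le\Big(|\xi|-\frac{|v_{jj'}|}{16}-\frac\epsilon4\Big)_++\frac{(F-\epsilon)_+}{16}.$$
Apply Lemma 2.3 with $y=0$ and with $y=\epsilon/4$, and use $\epsilon^2/\gamma^2\le e^{2L_\ell}$. For large $K$,
$$\mathbb E[\Psi_{\ell+1}\mid\text{past}]\le\frac{\Psi_\ell}{16}+Cn_\ell s\big(1+e^{2L_\ell-KL_\ell/(32C_0)}\big)\le\frac{\Psi_\ell}{16}+\frac{\epsilon_\ell n_\ell}{32}.$$
Together with (6) and $N_{\ell+1}\le4N_\ell$, this gives
$$N_{\ell+1}\mathbb E\Psi_{\ell+1}\le\tfrac12N_\ell\mathbb E\Psi_\ell+\tfrac18N_\ell\epsilon_\ell\nu_\ell.$$
Initially $F\le1/2$ for all pairs, so $\Psi_0\le\epsilon_0\nu_0$. Consequently
$$\sum_\ell N_\ell\mathbb E\Psi_\ell=O\Big(\sum_\ell N_\ell\epsilon_\ell\nu_\ell\Big).\tag{7}$$

*Inversions between groups.* By (c), a pair separated in phase $\ell$ contributes at most $2T(F-\epsilon_\ell)_+$ to (1) over the rest of the horizon. Since $T\le N_\ell\epsilon_\ell^2/\gamma^2$, these pairs cost at most $2N_\ell\Psi_\ell$ in total.

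*Inversions within groups during phase $\ell$.* First remove one test of each pair from the schedules played. There are at most $nn_\ell/2$ such tests, each costing at most $hn$. Their total is at most $n^3n_\ell\le N_\ell\epsilon_\ell n_\ell$.

In the remaining schedules, each swap $ab$ is active for at most $N_\ell q_{ab}$ periods. By (a), the within-group part of (1) is at most $2\Psi_\ell$ plus twice the same expression with $v$ in place of $\mu$. The latter expression equals the sum of $(b-a)(v_b-v_a)$ over the active swaps. By Lemmas 2.1(2) and 2.2, these schedules cost at most $8N_\ell\epsilon_\ell n_\ell+40N_\ell\Psi_\ell$.

*Summation.* Combining these bounds with (6), (7) and $N_\ell\epsilon_\ell=K\phi(\epsilon_\ell)$,
$$\mathrm{Regret}\le C\sum_i\ \sum_{\ell:\ \epsilon_\ell\ge\max\{\Delta_i/4,\gamma\}}\phi(\epsilon_\ell).$$
By (2), the inner sum is at most $\phi(\Delta_i/4)\sum_{p\ge0}(1+p)2^{-p}\le16\phi(\Delta_i)$. ∎

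## 3 Parallel Setting

Write $W(w)=\sum_jw_j$ and $W^*=W(w^*)$. Then $\sigma/2\le W^*\le2\sigma$ and $r\le2n/m\le2\sqrt\sigma$.

If the weights of a set $Q$ of jobs are shuffled uniformly, symmetry shows that the observed cost $Y$ satisfies
$$\mathbb E[(w_j-w_{j'})Y]=\tfrac12\mathbb E[(w_j-w_{j'})^2]\,(\mu_j-\mu_{j'})\qquad(j,j'\in Q).\tag{8}$$
A *probe* shuffles $q\ge2$ jobs that occupy $q$ consecutive weights. The coefficient in (8) is then $q(q+1)/12$.

Suppose that $Y=O(\sigma)$ throughout a probe. By Hoeffding's inequality, $O(\sigma^2\ln T/(qx)^2)$ periods estimate any given difference in $Q$ to within $x$, except with probability $2/T$.

**Proof of Theorem 1.2.** We may assume $T$ is large. The algorithm has three stages. Its *fallback* is to run UCB [2] on the balanced weight vectors for the remaining time. This has regret $O(\ln T)$ with an instance-dependent constant.

*Stage 1.* Play uniformly random balanced schedules for $\lceil\sqrt{\ln T}\rceil$ periods. By (8), rescaled averages of $w_jY$ give a vector $v$ whose differences estimate those of $\mu$. Compute layers and values $\hat\delta_j$ from $v$. If some $\hat\delta_j<1/\ln\ln T$, use the fallback. Otherwise let $S$ attain the minimum defining $\Gamma$ for $\hat\delta$. In the balanced version take $S=\emptyset$.

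*Stage 2.* For $i<r$, let $a_i$ be a job with the smallest estimate in layer $i$, and $b_i$ a job with the largest estimate in layer $i+1$. The *partners* of a job $j$ in layer $i$ are $b_i$ and $a_{i-1}$, where these exist. Each partner $j'$ has $|v_j-v_{j'}|\ge\hat\delta_j$. We estimate every such difference afresh, to within $|v_j-v_{j'}|/16$, as follows.

- For $j\notin S$, probe $\{j,j'\}$ in their places in the estimated optimal schedule.
- Sort $S$ by increasing $\hat\delta$ and cut it into chunks of $p=\lceil\sqrt\sigma\rceil\le n$ jobs, the last possibly smaller. For each chunk, let $Q$ consist of the chunk, all $a_i$ and $b_i$, and further jobs if needed to reach size $p$. Move $Q$ to the front of machine 1. Probe it to accuracy $\hat\delta_{\min}/16$, where $\hat\delta_{\min}$ is the minimum over the chunk.

In the second case $q=|Q|=\Theta(\sqrt\sigma)$. The jobs of $Q$ have weight at most $q+r$, and no other weight increases. Hence $Y=O(\sigma)$, as required.

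*Stage 3.* If every new estimate is within $|v_j-v_{j'}|/8$ of $v_j-v_{j'}$, commit to the estimated optimal schedule. Otherwise use the fallback.

Suppose the probes are accurate and the algorithm commits. Then every partner difference of $v$ approximates that of $\mu$ with error at most a quarter of its own size. For $j$ in estimated layer $i$ and $j'$ in estimated layer $i+1$,
$$\mu_j-\mu_{j'}=(\mu_j-\mu_{b_i})+(\mu_{a_i}-\mu_{j'})-(\mu_{a_i}-\mu_{b_i})\ge\tfrac14(v_j-v_{j'})>0,$$
because each of the three corresponding differences of $v$ lies in $(0,v_j-v_{j'}]$. The committed schedule is therefore optimal.

In this paragraph constants may depend on the instance. A wrong commitment has probability $O(1/T)$, and Stage 2 lasts $O(\ln T(\ln\ln T)^2)$ periods. So the algorithm is consistent. Now assume all $\delta_j>0$. Except with probability $e^{-\Omega(\sqrt{\ln T})}$, every difference in Stage 1 has error at most $\min_j\delta_j/100$. On that event the layers are correct, each $\hat\delta_j$ is within a factor $2$ of $\delta_j$, and accurate probes lead to commitment. Thus everything except Stage 2 on that event contributes $o(\ln T)$.

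On that event, a two-job probe has excess at most $2|v_j-v_{j'}|$ per period, so it costs $O(\sigma^2\ln T/\hat\delta_j)$. A chunk has excess $O(\sigma)$ per period, so it costs $O(\sigma^2\ln T/\hat\delta_{\min}^2)$. Comparing each chunk with its predecessor gives
$$\sum_{\text{chunks}}\hat\delta_{\min}^{-2}\le\max_{j\in S}\hat\delta_j^{-2}+\frac1p\sum_{j\in S}\hat\delta_j^{-2}.$$
The total is $O(\sigma^2\Gamma\ln T)$, or $O(\sigma^2\Gamma_{\rm bal}\ln T)$ in the balanced version. ∎

## 4 Lower Bounds

For $\mu\in[3/8,5/8]^n$, define a distribution $\mathcal D_\mu$ with mean $\mu$ as follows. With probability $1/2$, all jobs have the same size, uniform on $[0,1]$. Otherwise $P_j=2\mu_j-\frac12+X$ for all $j$, where the common variable $X$ has the symmetric triangular density $f$ on $[-1/4,1/4]$.

**Lemma 4.1.** *For any algorithm, any $\mu,\mu'\in[3/8,5/8]^n$ and any event $E$ determined by the history,*
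$$\Pr_\mu(E)+\Pr_{\mu'}(E^c)\ge\frac12\exp\Big(-256\,\mathbb E_\mu\sum_t\frac{\langle w^t,\mu-\mu'\rangle^2}{W(w^t)^2}\Big).$$

*Proof.* The cost divided by $W=W(w)$ has density $\frac12+\frac12f(y-2\langle w,\mu\rangle/W+\frac12)$ on $[0,1]$. This density is at least $1/2$, and $\int(f')^2=128$. The $\chi^2$ divergence for one period, and hence the KL divergence, is therefore at most $256\langle w,\mu-\mu'\rangle^2/W^2$. Apply the chain rule and the Bretagnolle–Huber inequality $\Pr(E)+\Pr'(E^c)\ge\frac12e^{-\mathrm{KL}}$ [12]. ∎

Long moves can be cheap sources of information near a crowded stretch of means. The next lemma limits how many jobs can benefit.

**Lemma 4.2.** *Let $\omega_1,\dots,\omega_p\ge0$ and $z>0$. Call a run of consecutive indices low if its entries have average at most $z$. At most $12\,|\{i:\omega_i\le2z\}|$ integers lie in or next to a low run.*

*Proof.* Choose a minimal family of low runs with the same union as all low runs. Each index lies in at most two of them. In each run, at least half the entries are at most $2z$. Their total length is thus at most $4|\{i:\omega_i\le2z\}|$. Adding the two neighbors of each run at most triples it. ∎

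### 4.1 Single Machine

Let $\psi(A)=\min\{TA,\phi(A)\}$. This equals $TA$ for $A\le\gamma$ and $\phi(A)$ for $A\ge\gamma$.

**Lemma 4.3.** *Let $x_1<\dots<x_n$ with $x_n-x_1\le1/8$. Put $s_{ab}=(x_b-x_a)/(b-a)$ and $\kappa_a=\min_{b\ne a}s_{ab}$. Let $\mathcal M$ be a set of disjoint pairs $a<b$. On some instance whose sorted means are a translate of $x$, any given algorithm has regret at least*
$$c\sum_{(a,b)\in\mathcal M}\frac{\min\{\kappa_a,\kappa_b\}}{s_{ab}}\ \psi\big((b-a)^2s_{ab}\big).$$

*Proof.* For $S\subseteq\mathcal M$, obtain $\mu^S$ from $x$ by exchanging the entries of each pair in $S$. Then add a common constant so that the identity schedule has expected cost $W^*/2$. All entries of $\mu^S$ lie in $[3/8,5/8]$. Let $\rho(j)$ be the rank of job $j$ under $\mu^S$.

A job of rank $a$ placed $u$ positions late is preceded by at least $u$ larger jobs. These inversions cost at least $\kappa_a(1+\dots+u)$, and the same holds for a job placed early. Each inversion involves two jobs, so
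$$\mathrm{ex}(\pi)\ge\frac14\sum_j\kappa_{\rho(j)}(\pi(j)-\rho(j))^2\ge\frac18\sum_{e=(a,b)\in\mathcal M}\min\{\kappa_a,\kappa_b\}\,X_e^S(\pi),\tag{9}$$
where $X_e^S(\pi)=\big(\pi(b)-\pi(a)-\rho(b)+\rho(a)\big)^2$. Let $Q_e^S$ be the expectation of $\sum_tX_e^S(\pi^t)$ under $\mathcal D_{\mu^S}$.

Fix $e=(a,b)\notin S$. Put $S'=S\cup\{e\}$, $d=b-a$ and $A=d^2s_{ab}$. Our choice of additive constants gives
$$\langle w,\mu^{S'}-\mu^S\rangle^2=(x_b-x_a)^2X_e^S(\pi).$$
Whenever $b$ precedes $a$ we have $X_e^S\ge d^2$, and otherwise $X_e^{S'}\ge d^2$. Apply Lemma 4.1 to the event that $b$ precedes $a$ in at least $T/2$ periods. With $y=(x_b-x_a)^2(Q_e^S+Q_e^{S'})/\sigma^2$ and $W^*\ge\sigma/2$, we obtain
$$4y\,e^{1024y}\ge(A/\gamma)^2.$$
So $y\ge c(A/\gamma)^2$ if $A\le\gamma$, and $y\ge c(1+\ln(A/\gamma))$ otherwise. In both cases $Q_e^S+Q_e^{S'}\ge c\,\psi(A)/s_{ab}$. Sum (9) over time and average over $S$. ∎

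**Proof of Theorem 1.3.**

*Case 1: $(n-1)\gamma\le1/16$.* This includes the case in which all $\Delta_i\ge\gamma$. Replace each $\Delta_i$ by $\max\{\Delta_i,\gamma\}$. This leaves $R$ unchanged and keeps the sum at most $1/8$. Let $x$ have these gaps, and put $\lambda_i=\min\{\kappa_i,\kappa_{i+1}\}\in[\gamma,\Delta_i]$.

If $\lambda_i\le z$, then $i$ lies in or next to a low run of gaps. By Lemma 4.2,
$$|\{i:\lambda_i\le z\}|\le12\,|\{i:\Delta_i\le2z\}|.$$
Integrating against $-d\phi(z)$ gives
$$\sum_i\phi(\lambda_i)\le12\sum_i\phi(\Delta_i/2)\le24\sum_i\phi(\Delta_i).$$
If $\Delta_i>1000\lambda_i$, then (2) gives $\phi(\Delta_i)\le\phi(\lambda_i)/48$. Such indices therefore account for at most half of $\sum_i\phi(\Delta_i)$. Among the remaining indices, either the odd or the even ones account for at least a quarter. Apply Lemma 4.3 to the corresponding pairs $(i,i+1)$.

*Case 2: $(n-1)\gamma>1/16$.* Put $\theta=\min\{\gamma,n\}$, so that $R\le nT\theta$. Let $x$ have gaps $\Delta_i+1/(16n)$. Then every $\kappa_a\ge1/(16n)$. Choose
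$$d=\min\{\lceil\sqrt{n\theta}\rceil,\lfloor n/2\rfloor\},\qquad\text{so that}\qquad n\theta/9\le d^2\le16n\theta.$$
Cut the ranks into blocks of length $2d$. In each complete block, pair each $a$ in the first half with $a+d$. This gives at least $n/4$ pairs.

Each gap is spanned by at most $d$ pairs, so the slopes $s_{ab}$ of the pairs sum to at most $1/8$. At least $n/8$ pairs therefore have $s_{ab}\le1/n$. For these pairs $d^2s_{ab}\in[\theta/144,16\theta]$, so each contributes at least $cT\theta$ in Lemma 4.3. ∎

### 4.2 Parallel Machines

The thresholds cut $[0,1]$ into one interval per layer. Let $\omega_i$ be the length of the interval of layer $i$. Every job in layer $i$ has $\delta_j\le\omega_i$, so
$$\sum_j\delta_j\le m,\qquad\text{and at least half the jobs have }\delta_j\le2m/n.\tag{10}$$

**Proof of Theorem 1.4.** We use the instance $\mathcal D_\mu$.

*Step 1: decomposing the excess.* Set $\tau_i=1/4$ for $i\ge r$. Let $G_j$ be the sum of $|\mu_j-\tau_i|$ over all $i$ with $\min\{w_j,w_j^*\}\le i<\max\{w_j,w_j^*\}$.

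Write $w_j=1+\sum_{i\ge1}\mathbf 1[w_j>i]$, and in the $i$-th term write $\mu_j=(\mu_j-\tau_i)+\tau_i$. This gives
$$\mathrm{ex}(w)=\sum_jG_j+\sum_i\tau_i\big(|\{j:w_j>i\}|-|\{j:w_j^*>i\}|\big).$$
At most $im$ jobs have weight at most $i$, so each bracket is nonnegative. Hence, with $W=W(w)$, we have $W\ge W^*$ and
$$\mathrm{ex}(w)\ge\sum_jG_j+\tfrac14(W-W^*).\tag{11}$$
In particular, $w^*$ is the unique optimal weight vector.

*Step 2: the information each job requires.* Move $\mu_j$ by $3\delta_j$ toward and across its nearest threshold. Then shift all means equally so that $\langle w^*,\mu\rangle$ is unchanged. The resulting vector $\mu'$ lies in $[3/8,5/8]^n$. Job $j$ has strictly passed a job of an adjacent layer, so $w^*$ is suboptimal for $\mu'$.

With $\rho=W^*/W\le1$, we have
$$\frac{|\langle w,\mu'-\mu\rangle|}{W}=\frac{3\delta_j\,|\rho w_j-w_j^*|}{W^*}.$$
Apply Lemma 4.1 to the event that $w^*$ is used in at most $T/2$ periods. By consistency, both probabilities are at most $T^{-1+o(1)}$. Thus, for large $T$,
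$$\mathbb E\sum_t(\rho^tw_j^t-w_j^*)^2\ge c\,\sigma^2\delta_j^{-2}\ln T.\tag{12}$$

*Step 3: multipliers.* Choose $\beta_j\in[0,(\delta_j-\sigma^{-1/2})_+]$ by filling these intervals in increasing order of $\delta_j$, sharing equally among ties. Stop when $\sum_j\beta_j=1$ or all intervals are full. Put
$$\lambda_j=\min\{\delta_j,\sigma^{-1/2}\}+\beta_j,\qquad V=\sum_j\lambda_j/\delta_j^2.$$
Then $\lambda_j\le\delta_j$, and $\lambda_j/\delta_j$ is nonincreasing in $\delta_j$.

If all intervals are full, then $V=\Gamma_{\rm bal}\ge\Gamma$. Otherwise let $z$ be the largest $\delta_j$ with $\beta_j>0$. Then
$$V\ge z^{-2}\quad\text{and}\quad V\ge\sum_{\delta_j<z}\delta_j^{-1}+\sigma^{-1/2}\sum_{\delta_j\ge z}\delta_j^{-2}.$$
So $V\ge\Gamma/2$ in either case. For balanced algorithms, take $\lambda_j=\delta_j$ and $V=\Gamma_{\rm bal}$ instead.

*Step 4: discarding jobs near crowded layers.* For $1\le i<2r$, let $p_{ji}=i-w_j^*+1$ if $i\ge w_j^*$, and $p_{ji}=w_j^*-i$ otherwise. This counts the thresholds from job $j$ up to and including $\tau_i$. Put $\kappa_j=\min_i|\mu_j-\tau_i|/p_{ji}$. Then
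$$G_j\ge\tfrac12\kappa_j(w_j-w_j^*)^2\qquad\text{whenever }w_j\le2r.\tag{13}$$
We claim that, for every $z>0$,
$$|\{j:\kappa_j\le z\}|\le34\,|\{j:\delta_j\le34z\}|.\tag{14}$$

If $z\ge0.06\,m/n$, this follows from (10). Otherwise, a job with $\kappa_j\le z$ attains its minimum at some $i<r$, since $i\ge r$ gives a ratio of at least $0.24/(2r)\ge0.06\,m/n$.

If $p_{ji}=1$, then $\delta_j\le z$. If $p_{ji}\ge2$, the $p_{ji}-1$ layers between the layer of $j$ and $\tau_i$ have average length at most $2z$. Apply Lemma 4.2 to $\omega_2,\dots,\omega_{r-1}$, whose layers each contain exactly $m$ jobs. It shows that at most $12|\{j:\delta_j\le4z\}|$ jobs are of this second kind. This proves (14).

Map the job with the $u$-th smallest $\kappa$ to the job with the $\lceil u/34\rceil$-th smallest $\delta$. This map $j\mapsto j'$ is at most $34$-to-one, and (14) gives $\delta_{j'}\le34\kappa_j$.

Call $j$ *good* if $\delta_j\le2\cdot34^2\kappa_j$. A job that is not good has $\delta_{j'}<\delta_j/68$, so $\lambda_j/\delta_j^2\le\lambda_{j'}/(68\delta_{j'}^2)$. Good jobs therefore contribute at least $V/2$ to $V$.

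*Step 5: the price of information.* We show that every schedule satisfies
$$\sum_{j\text{ good}}\lambda_j(\rho w_j-w_j^*)^2\le C\,\mathrm{ex}(w).\tag{15}$$
Write $\rho w_j-w_j^*=\rho(w_j-w_j^*)-(1-\rho)w_j^*$. By (10) and (11), the second term satisfies
$$\sum_j\lambda_j(1-\rho)^2(w_j^*)^2\le mr^2\,\frac{W-W^*}{W^*}\le C\,\mathrm{ex}(w).$$
For the first term, good jobs with $w_j\le2r$ are handled by (13), since $\lambda_j\le C\kappa_j$. This completes the balanced case.

It remains to bound $\sum\lambda_j\rho^2w_j^2$ over jobs with $w_j>2r$. Use $\lambda_j\le\sigma^{-1/2}+\beta_j$, and note that every job has $G_j\ge(w_j-r)/5$.

- Since $w_j^2\le2W$, we have $\rho^2w_j\le\sqrt{2W^*}\le2\sqrt\sigma$. Hence $\sigma^{-1/2}\rho^2w_j^2\le2w_j\le20G_j$.
- The $\beta$ terms sum to at most $u^2$, where $u>2r$ is the largest number of jobs on a machine. The jobs on that machine have $\sum G_j\ge(u-r)^2/10\ge u^2/40$.

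With (11), this proves (15). Finally, multiply (12) by $\lambda_j$, sum over good jobs and apply (15). For large $T$ we get $\mathrm{Regret}\ge c\sigma^2V\ln T$. ∎

**Proof of Corollary 1.5.** By Theorems 1.2 and 1.4, the factor is $\Theta(\Gamma_{\rm bal}/\Gamma)$.

By (10), the jobs with $\delta_j\le2m/n$ account for at least half of $\Gamma_{\rm bal}$. Each of them contributes at least $1/(2\sqrt m\,\delta_j)$ to $\Gamma$, whether or not it lies in $S$. So $\Gamma\ge\Gamma_{\rm bal}/(4\sqrt m)$.

If $m$ divides $n$, give all jobs of a layer the same mean and space the layers evenly across $[0.49,0.51]$. Then $\delta_j=\Theta(1/r)$ and $\Gamma_{\rm bal}=\Theta(mr^2)$. Taking $S=[n]$ gives $\Gamma=O(\sqrt m\,r^2)$. ∎

## 5 Conclusion and Future Work

On one machine, learning to schedule from total costs is as hard as $n-1$ two-armed bandits, one for each adjacent gap, in the sense of Theorems 1.1 and 1.3. On parallel machines, the asymptotic regret is governed by each job's distance to a layer boundary, and an overloaded machine can be a cheaper source of information than any balanced schedule.

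Two questions remain. Our parallel results are asymptotic, and we have neither a formula for every horizon nor an efficient algorithm for them. Our lower bounds rely on correlated sizes. Independent jobs produce less noise, and we have not determined the corresponding formulas.
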